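\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\intercal}
\newcommand{\EDD}{\mathrm{EDD}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{The First-Order Minimax Delay of Sequential Subspace Change-Point Detection with Nonnegative Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online detection of a change in the covariance of $k$-dimensional Gaussian data from $I_k$ to $I_k+\rho uu^\T$, where the unit vector $u$ of sensor gains is unknown but nonnegative. The signal-to-noise ratio $\rho$ is fixed, $k\to\infty$, and the required average run length $\gamma$ satisfies $\gamma/k\to\infty$ and $\log\gamma=o(k)$. In this regime the Largest-Eigenvalue Shewhart chart and the Subspace-CUSUM procedure of Xie, Xie and Moustakides have expected detection delay (EDD) at least $(1-o(1))k/\rho^2$. We prove that the minimax EDD is asymptotic to $C(\rho)\{k^2\beta\log^2(k/\beta)\}^{1/3}$, where $\beta=\log(\gamma/k^{2/3})$ and $C(\rho)$ is explicit. A Shewhart chart attains this value without knowing $\rho$. Subspace-CUSUM, with the best possible estimator and tuning, is asymptotically slower by exactly the factor $3/2^{2/3}$. Both upper bounds use exhaustive search. For known $\rho$ and any $\eps>0$, we also give a polynomial-time Subspace-CUSUM with EDD at most $(1+\eps+o(1))k/(e\rho^2)$. Its estimator is correlated with every nonnegative $u$ at sample sizes below the worst-case threshold $k/(2\rho^2)$ of non-negative principal component analysis.
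\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

When a tremor reaches an array of seismometers, the sensors record copies of one waveform, each scaled by its own gain. The covariance matrix of the data then acquires a rank-one spike. \citet{XXM} proposed two procedures for detecting such an event online, the Largest-Eigenvalue Shewhart chart and Subspace-CUSUM. In their seismic model the gains are unknown but \emph{positive}. Neither procedure uses this information, because both are unchanged by a rotation of the data. We determine how much delay it can save in a large array.

The model has $k$ sensors and independent Gaussian observations. At an unknown time the covariance moves from $I_k$ to $I_k+\rho uu^\T$, where $u$ is an arbitrary unit vector with nonnegative entries. It need not be sparse, and it need not be close to the constant vector. A procedure must have average run length (ARL) at least $\gamma$, and it is judged by its expected detection delay (EDD) for the worst $u$. We fix $\rho$ and let $k\to\infty$ with $\gamma/k\to\infty$ and $\log\gamma=o(k)$.

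Our main result is that the smallest possible EDD is asymptotic to
\begin{equation}\label{eq:nstar}
n_*=\left(\frac{4k\sqrt{\beta}\,\log(k/\beta)}{3\big\{\sqrt{\rho(1+\rho)}-\operatorname{arsinh}\sqrt{\rho}\,\big\}^2}\right)^{2/3},
\qquad \beta=\log\frac{\gamma}{k^{2/3}}.
\end{equation}
This is $o(k)$ throughout the regime, and it is of order $k^{2/3}\log k$ when $\gamma$ is a power of $k$. We also find the exact first-order limit of what can be achieved by changing the estimator inside Subspace-CUSUM. The table collects the results, omitting factors $1+o(1)$.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Procedure & Worst-case EDD & Result\\
\hline\hline
Any rotation-invariant rule & $\ge k/\rho^2$ & Proposition \ref{prop:inv}\\
A polynomial-time Subspace-CUSUM & $\le(1+\eps)k/(e\rho^2)$ & Theorem \ref{thm:fast}\\
The best Subspace-CUSUM & $=(3/2^{2/3})\,n_*$ & Theorem \ref{thm:sc}\\
The best stopping rule & $=n_*$ & Theorem \ref{thm:main}\\
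\hline
\end{tabular}
\end{center}
The first row includes both procedures of \citet{XXM}. The procedures in the two middle rows are tuned with $\rho$, while the one in the last row is not. Those in the last two rows search over subsets of sensors and are not computationally efficient.

The value $n_*$ comes from a tension between two ways of hiding. Concentrated gains are exposed by the largest eigenvalue of a small submatrix. Spread-out gains, being nonnegative, are exposed by the sum of all sensors. We find the gain profile that best evades both statistics, and we prove that no other statistic detects it sooner. Its nonzero gains are not equal.

\subsection{Related Work}

For fixed $k$ and $\gamma\to\infty$, Subspace-CUSUM is first-order optimal \citep{XMX18}. This line of work includes general window-limited CUSUM procedures \citep{XMX23} and spikes of higher rank \citep{Lee}. In that limit, knowing the signs of the gains has no first-order value. For growing $k$, \citet{OMH} showed that sample eigenvalues cannot consistently detect the spike below the threshold of $k/\rho^2$ observations. The first row of the table is a direct consequence of their theorem.

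The closest lower bounds concern fixed-sample tests. \citet{ABL} study positive correlations on a set of known size. They show that a squared-sum test and a scan test are together nearly optimal, using alternatives with equal correlations. \citet{BI} obtain sharp results for a submatrix of elevated mean, with a similar pair of tests and a truncated second-moment argument. The sparse eigenvalue statistic that we use was analyzed by \citet{BR}. \citet{CMW} remark that positivity makes the rank-one testing problem easier once the support size exceeds the $2/3$ power of the dimension, and \citet{BBH} study the resulting phase diagram. The pairing of a sum with a scan, and the exponent $2/3$ for equal gains, thus come from earlier work. What is new here is the sharp answer over the whole orthant, at the very small error probabilities imposed by the ARL. Equal gains give the wrong constant (Remark \ref{rem:flat}).

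For estimation, \citet{MR} analyze the leading eigenvector constrained to the orthant. Its correlation with $u$ stays positive above $k/(2\rho^2)$ observations, and it vanishes for some nonnegative $u$ below that number. \citet{MK} develop spectral methods that use such directional information. The constant $1/e$, and the scheme of exponential message passing followed by a spectral step, are due to \citet{DM} and \citet{HWX}. They treat cliques and submatrices with equal entries and known size. We show that one fixed nonlinearity reaches $1/e$ for every nonnegative vector in the covariance model.

\subsection{Organization}

Section \ref{sec:setup} states the problem and Section \ref{sec:proc} defines the procedures. Section \ref{sec:theory} gives the results, and Section \ref{sec:end} discusses their limits. All proofs are in the appendices.

\section{PROBLEM SETUP}\label{sec:setup}

The noise variance is known and scaled to one, and the signal power is constant in time. The observations are independent, with
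\[
\begin{array}{ll}
x_t\sim\mathcal N(0,I_k), & t\le\tau,\\
x_t\sim\mathcal N(0,\Sigma_u),\quad \Sigma_u=I_k+\rho uu^\T, & t>\tau.
\end{array}
\]
Here $u$ belongs to $\U=\{u\in\mathbb R^k:\|u\|=1,\ u_i\ge0\text{ for all }i\}$. We write $\P_{\tau,u}$ for this law and $\P_\infty$ for the law with no change. A stopping time $T\ge1$ may use independent random numbers, and $\mathcal F_t$ denotes the information available at time $t$. The ARL is $\E_\infty[T]$. Following \citet{Lorden}, we set
\[
\EDD(T)=\sup_{u\in\U}\ \sup_{\tau\ge0}\ \esssup\ \E_{\tau,u}[(T-\tau)^+\mid\mathcal F_\tau].
\]
All limits are taken in the regime
\begin{equation}\label{eq:regime}
\rho>0\text{ fixed},\qquad k\to\infty,\qquad \gamma/k\to\infty,\qquad \log\gamma=o(k).
\end{equation}
``With high probability'' means with probability tending to one, uniformly in $u$.

Let $\bar v=(1,\ldots,1)^\T/\sqrt k$, so that $(\bar v^\T u)^2=\|u\|_1^2/k$ on $\U$. Let $E_u(j)$ be the sum of the $j$ largest values of $u_i^2$, which we call the energy of those sensors. Put $\Lambda(y)=(y-1-\log y)/2$ for $y\ge1$ and $\Lambda(y)=0$ for $y<1$, and define
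\[
K(x)=\Lambda(1+\rho x),\qquad A=\int_0^1\sqrt{K'(x)}\,dx=\frac{\sqrt{\rho(1+\rho)}-\operatorname{arsinh}\sqrt\rho}{\sqrt{2\rho}}.
\]
Thus $K(x)$ is the Kullback--Leibler information in the projection of one observation onto a unit vector $v$ with $(v^\T u)^2=x$. It is increasing and convex, $K(x)\le\rho^2x^2/4$, and $K(x)\sim\rho^2x^2/4$ as $x\to0$. Finally, let
\[
L=\frac13\log\frac k\beta,\qquad q(n)=\frac{A^2n}{kL}.
\]
Then \eqref{eq:nstar} reads $n_*^3=4k^2\beta L^2/(\rho^2A^4)$. Under \eqref{eq:regime} we have $L\to\infty$ and $\beta\ge\frac13\log k\ge L$ for large $k$. Substitution shows that every sequence $n\asymp n_*$ satisfies
\begin{equation}\label{eq:scales}
k^{2/3}+\beta=o(n),\qquad \frac nk\asymp L^{2/3}e^{-L},\qquad \log\frac\gamma n\sim\beta,\qquad K(q(n))\sim\frac{\beta n^2}{n_*^3}.
\end{equation}

\section{DETECTION PROCEDURES}\label{sec:proc}

\subsection{Sum-Scan Shewhart Chart}

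Let $\hat\Sigma_{t,n}=\sum_{i=t-n+1}^tx_ix_i^\T$. A vector is $j$-sparse if it has at most $j$ nonzero entries. Let $\lambda_j(\hat\Sigma)$ be the maximum of $v^\T\hat\Sigma v$ over $j$-sparse unit vectors. Take $k$ large enough that $L>2$, and set
\[
V_{t,n}=\max\left\{n\Lambda\Big(\frac{\bar v^\T\hat\Sigma_{t,n}\bar v}{n}\Big),\ \max_{1\le j\le k}\Big[n\Lambda\Big(\frac{(1-2/L)\lambda_j(\hat\Sigma_{t,n})}{n}\Big)-p_j\Big]\right\},
\]
where $p_j=j\log(6ekL/j)$. The first term monitors the sum of the sensors. The second scans subsets of sensors and pays the penalty $p_j$ for the search.

The window lengths are $\mathcal W=\{\lceil k^{2/3}(1+1/L)^i\rceil:i\ge0\}\cap[1,k]$. The \emph{Sum-Scan chart} $T_{\rm SS}$ stops at the first multiple $t$ of $\lceil k^{2/3}\rceil$ at which
\[
\max_{n\in\mathcal W,\ n\le t}V_{t,n}\ge b,\qquad b=\beta+\log(4|\mathcal W|).
\]
This rule depends only on $k$ and $\gamma$.

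\subsection{Subspace-CUSUM with a General Estimator}

The procedure of \citet{XXM} is
\begin{equation}\label{eq:sc}
\mathcal S_0=0,\qquad \mathcal S_t=\mathcal S_{t-1}^++(\hat u_{t+w}^\T x_t)^2-d,\qquad T_{\rm SC}=w+\inf\{t\ge1:\mathcal S_t\ge b\},
\end{equation}
with $\hat u_{t+w}$ the leading eigenvector of $\hat\Sigma_{t+w,w}$. We call \eqref{eq:sc} a \emph{Subspace-CUSUM} whenever $\hat u_{t+w}$ is a unit vector computed from $x_{t+1},\ldots,x_{t+w}$ and fresh random numbers. The estimator, the window $w$, the drift $d$ and the threshold $b$ may all depend on $k$, $\gamma$ and $\rho$. We use two estimators, whose constants are chosen in the proofs.

\subsubsection{Scan estimator}

Fix $\eta>0$. Maximize $w\Lambda(v^\T\hat\Sigma_{t+w,w}v/w)-jL$ over $1\le j\le wK(1)/L$ and $j$-sparse unit vectors $v$. Return a maximizing $v$ if the maximum is at least $\eta w/2$, and return $\bar v$ otherwise.

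\subsubsection{Screening estimator}\label{sec:screen}

This estimator discards most sensors before computing an eigenvector. Fix constants $\eps,\eta,M>0$ and an integer $s_0$, and let
\[
w=\Big\lceil\frac{(1+\eps)k}{e\rho^2}\Big\rceil,\qquad n=\Big\lfloor\frac{(1+\eps/2)k}{e\rho^2}\Big\rfloor,\qquad \varphi(y)=\exp(\min\{y,2M\}-1).
\]
Let $X\in\mathbb R^{k\times n}$ hold the first $n$ observations of the window. Start from $f_1=(1,\ldots,1)^\T$, and repeat the following for $s=1,\ldots,s_0$.
\begin{enumerate}
\item Orthonormalize $f_s$ against $v_1,\ldots,v_{s-1}$ to obtain $v_s$.
\item Orthonormalize $X^\T v_s$ against $y_1,\ldots,y_{s-1}$ to obtain $y_s$.
\item Let $r_s$ be the component of $Xy_s$ orthogonal to $v_1,\ldots,v_s$.
\item Put $\zeta_s=\sum_{j\le s}\alpha_{sj}r_j$, where $\alpha_{sj}=v_j^\T f_s/\|f_s\|$.
\item Put $f_{s+1}=\varphi(\zeta_s)+\eta\xi_s$. Here $\varphi$ acts entrywise, and $\xi_s$ has independent entries uniform on $[0,1]$.
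\end{enumerate}
Keep the sensors in
\[
S=\Big\{i:\ \max_{s\le s_0}\zeta_{si}\ge\frac M2\quad\text{or}\quad\frac1n\sum_{j=1}^nX_{ij}^2\ge1+\frac{\rho}{2}k^{-1/4}\Big\}.
\]
Restrict the other $w-n$ observations to $S$. Let $v$ be a unit leading eigenvector of their sample covariance matrix, padded with zeros, or $v=0$ if $S$ is empty. Return the unit vector in the direction of $\bar v+|v|$, where $|v|$ is taken entrywise. The cost is $O(k^2)$ arithmetic operations and one leading-eigenvector computation.

\section{THEORETICAL ANALYSIS}\label{sec:theory}

\subsection{Worst-Case EDD and Fixed-Sample Tests}

An argument of \citet{Lai} turns a quick stopping rule into a test with a very small level.

\begin{lemma}\label{lem:lai}
Let $\E_\infty[T]\ge\gamma>n$. There is a test $\psi(x_1,\ldots,x_n)\in[0,1]$ such that $\E_\infty[\psi]\le n/\gamma$ and $\EDD(T)\ge n(1-\E_{0,u}[\psi])$ for every $u\in\U$.
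\end{lemma}

Call $T$ rotation-invariant if it is almost surely unchanged when any one orthogonal matrix is applied to all observations.

\begin{proposition}\label{prop:inv}
Under \eqref{eq:regime}, every rotation-invariant $T$ with $\E_\infty[T]\ge\gamma$ has $\EDD(T)\ge(1-o(1))k/\rho^2$.
\end{proposition}

\subsection{Minimax EDD}

The next lemma says that nonnegative gains which escape the scan must contribute to the sum.

\begin{lemma}\label{lem:dich}
Assume \eqref{eq:regime}, and let $n\asymp n_*$ and $0<\eps<1$. There is $\eta>0$ such that, for large $k$, every $u\in\U$ satisfies at least one of the following:
\begin{enumerate}
\item[(i)] $nK(E_u(j))\ge jL+\eta n$ for some $j$;
\item[(ii)] $(\bar v^\T u)^2\ge(1-\eps)q(n)$.
\end{enumerate}
\end{lemma}

The converse is the main step of the paper. There are gains near the boundary in (ii) for which, to first order, no test has more evidence than the sum and no estimator improves on $\bar v$.

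\begin{lemma}\label{lem:hard}
Assume \eqref{eq:regime}, and let $n\asymp n_*$ and $\eps>0$. For large $k$ there is $a\in\U$ such that $q_0=(\bar v^\T a)^2$ lies in $[q(n),(1+\eps)q(n)]$ and the following holds. Let $u$ be a uniformly random permutation of $a$, and let $X$ consist of $n$ independent observations from $\mathcal N(0,\Sigma_u)$. Let $Z$ be the likelihood ratio of the resulting law of $X$ to its law under $\P_\infty$. Then:
\begin{enumerate}
\item[(a)] $\log Z\le(1+\eps)nK(q_0)$ with probability tending to one;
\item[(b)] $\E[(\hat u^\T u)^{2p}]\le(1+o(1))q_0^p$ for each fixed integer $p\ge1$, uniformly over all unit-norm, possibly randomized, estimators $\hat u(X)$.
\end{enumerate}
\end{lemma}

The two lemmas suggest that detection takes place when $nK(q(n))$ reaches $\beta$. By \eqref{eq:scales}, this happens at $n\sim n_*$.

\begin{theorem}[Minimax EDD]\label{thm:main}
Under \eqref{eq:regime},
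\[
\inf\{\EDD(T):\E_\infty[T]\ge\gamma\}=(1+o(1))\,n_*.
\]
The Sum-Scan chart has $\E_\infty[T_{\rm SS}]\ge\gamma$, and $\EDD(T_{\rm SS})=(1+o(1))n_*$ for every fixed $\rho>0$.
\end{theorem}

\begin{remark}[Equal gains are not least favorable]\label{rem:flat}
The vector $a$ has about $m=nK(1)/L$ nonzero entries, chosen so that $K(E_a(j))\approx jK(1)/m$. It lies just below the scan threshold at all subset sizes simultaneously. In the limiting profile, the $j$th largest gain is proportional to $j^{-1/4}$ as $j/m\to0$.

Suppose instead that the nonzero gains are known to be equal, with their number unknown. Lemma \ref{lem:dich} then holds with $K(1)$ in place of $A^2$, by taking $j$ to be the support size. Lemma \ref{lem:hard} does too, by taking $F(x)=(K(1)+\eta)x$ in its proof. The minimax EDD becomes $(A^2/K(1))^{2/3}n_*$ to first order. The factor is strictly less than one by the Cauchy--Schwarz inequality, and it tends to $(8/9)^{2/3}$ as $\rho\to0$.
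\end{remark}

\begin{remark}
The lower bounds use probabilities of events determined by finitely many observations, and these are continuous in $u$. The results are therefore unchanged if all gains must be strictly positive.
\end{remark}

\subsection{Analysis of Subspace-CUSUM}

We first convert the accuracy of an estimator into a bound on the delay.

\begin{lemma}\label{lem:sc}
Let $q=q_k\in(0,1]$ satisfy $H:=\log(\gamma\rho^2q^2)\to\infty$. Suppose an estimator based on $w$ post-change observations has $(\hat u^\T u)^2\ge q$ with high probability. Then $d$ and $b$ can be chosen so that, for large $k$,
\[
\E_\infty[T_{\rm SC}]\ge\gamma,\qquad \EDD(T_{\rm SC})\le(1+o(1))\Big(w+\frac{H}{K(q)}\Big).
\]
\end{lemma}

With $q\approx q(w)$ this bound is about $w+n_*^3/w^2$, which is smallest at $w=2^{1/3}n_*$. Lemma \ref{lem:hard}(b) implies that no other design does better.

\begin{theorem}[Best possible Subspace-CUSUM]\label{thm:sc}
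Under \eqref{eq:regime}, the infimum of $\EDD(T_{\rm SC})$ over all estimators, windows, drifts and thresholds with $\E_\infty[T_{\rm SC}]\ge\gamma$ equals
\[
\Big(\frac{3}{2^{2/3}}+o(1)\Big)n_*.
\]
It is approached by the scan estimator with $w=\lceil2^{1/3}n_*\rceil$ and small $\eta$.
\end{theorem}

The last result avoids exhaustive search. It rests on two facts about a standard normal variable $g$:
\[
\E[(e^{g-1})^2]=1,\qquad \E[e^{x+g-1}]=e^{x-1/2}\ge\sqrt e\,x.
\]
The map $y\mapsto e^{y-1}$ thus amplifies every nonnegative signal by at least $\sqrt e$ at unit noise power, whatever the size of the signal.

\begin{theorem}[Polynomial-time Subspace-CUSUM]\label{thm:fast}
For every $\rho>0$ and $\eps>0$ there are constants $\eta,M,s_0$ and $c>0$ such that the screening estimator, based on $w=\lceil(1+\eps)k/(e\rho^2)\rceil$ observations, satisfies
\[
\lim_{k\to\infty}\ \inf_{u\in\U}\P_{0,u}(\hat u^\T u\ge c)=1.
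\]
Under \eqref{eq:regime}, the corresponding Subspace-CUSUM can be calibrated so that $\E_\infty[T_{\rm SC}]\ge\gamma$ and $\EDD(T_{\rm SC})\le(1+\eps+o(1))k/(e\rho^2)$.
\end{theorem}

\section{CONCLUSION AND DISCUSSIONS}\label{sec:end}

In the regime \eqref{eq:regime}, knowing the signs of the gains lowers the worst-case delay from order $k$ to $n_*$, and no further first-order improvement is possible. Subspace-CUSUM can reach the same order, but it loses a factor of about $1.89$. The reason is that its look-ahead window supplies a direction and contributes no evidence of its own.

The results are asymptotic, and we report no simulations. The constant in \eqref{eq:nstar} is large: for $\rho=1$ and $\gamma=k^2$, the formula falls below $k/\rho^2$ only when $k$ exceeds roughly $10^4$. We prove no computational lower bound, and we leave open whether a polynomial-time rule can attain the order of $n_*$.

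\appendix

\section{Proofs of Lemma \ref{lem:lai} and Proposition \ref{prop:inv}}

There is a multiple $\tau\ge0$ of $n$ with $\P_\infty(T>\tau)>0$ and $\P_\infty(T\le\tau+n\mid T>\tau)\le n/\gamma$. Otherwise we would have
\[
\E_\infty[T]\le n\sum_{i\ge0}\P_\infty(T>in)<n\sum_{i\ge0}(1-n/\gamma)^i=\gamma.
\]
Define
\[
\psi(X)=\P_\infty\big(T\le\tau+n\mid T>\tau,\ (x_{\tau+1},\ldots,x_{\tau+n})=X\big).
\]
The past has the same law under $\P_\infty$ and $\P_{\tau,u}$, and it is independent of the next $n$ observations. Hence $\E_\infty[\psi]\le n/\gamma$ and $\E_{\tau,u}[T-\tau\mid T>\tau]\ge n(1-\E_{0,u}[\psi])$. This proves the lemma.

If $T$ is rotation-invariant, so is $\psi$. Its power then equals $\E_\infty[\psi\bar Z]$, where $\bar Z$ is the likelihood ratio averaged over all unit vectors $u$. This average depends only on the sample eigenvalues, so it is their likelihood ratio. \citet{OMH} prove that the null and alternative laws of the eigenvalues are contiguous if $k/n\to c\in(0,\infty)$ and $\rho<\sqrt c$. Thus $\bar Z$ is uniformly integrable for $n=\lfloor(1-\eps)k/\rho^2\rfloor$, for any $\eps\in(0,1)$. Since $n/\gamma\to0$, the power tends to zero and $\EDD(T)\ge(1-o(1))n$. \qed

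\section{Proof of Lemma \ref{lem:dich}}

Choose $\eta\in(0,K(1))$ such that $\int_{K^{-1}(\eta)}^1\sqrt{K'}>\sqrt{1-\eps}\,A$, and suppose that (i) fails. Let $J=\lfloor n(K(1)-\eta)/L\rfloor$, which is less than $k$. For $1\le j\le J$ define $z_j\in(0,1]$ by $nK(z_j)=jL+\eta n$. Then $E_u(j)<z_j$.

The probability vector
\[
(z_1,\ z_2-z_1,\ \ldots,\ z_J-z_{J-1},\ 1-z_J,\ 0,\ldots,0)
\]
has $j$th partial sum at least $E_u(j)$ for every $j$. Sorting it in decreasing order only increases its partial sums, so it majorizes $(u_i^2)_{i\le k}$. Karamata's inequality for the concave square root gives
\[
\|u\|_1\ge\sum_{j=2}^J\sqrt{z_j-z_{j-1}}.
\]
By the Cauchy--Schwarz inequality,
\[
\Big(\int_{z_{j-1}}^{z_j}\sqrt{K'}\Big)^2\le(z_j-z_{j-1})\{K(z_j)-K(z_{j-1})\}=(z_j-z_{j-1})\frac Ln.
\]
Hence $\|u\|_1\ge\sqrt{n/L}\int_{z_1}^{z_J}\sqrt{K'}$. Since $L/n\to0$, we have $z_1\to K^{-1}(\eta)$ and $z_J\to1$, and (ii) follows. \qed

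\section{Proof of Lemma \ref{lem:hard}}

We use the following consequence of \citet[Theorem II.13]{DS}. If $\hat\Sigma$ is the sum of the outer products of $n$ independent $\mathcal N(0,\Sigma)$ vectors of dimension at most $m\le n$, then
\begin{equation}\label{eq:cov}
\P\big(\|\hat\Sigma/n-\Sigma\|>8\|\Sigma\|\sqrt{m/n}\big)\le2e^{-m/2}.
\end{equation}

\medskip\noindent\emph{Step 1. The gain profile.}
For a small $\eta>0$, let
\[
F(x)=K(x)+\eta x,\qquad m=\lceil nF(1)/L\rceil,\qquad E_j=F^{-1}(jF(1)/m).
\]
Put $a_j=\sqrt{E_j-E_{j-1}}$ for $1\le j\le m$ and $a_j=0$ for $j>m$. Since $F$ is convex, the $a_j$ decrease, and so $E_a(j)=E_j$. Since $F'\ge\eta$ and $nF(E_j)\le jL$,
\begin{equation}\label{eq:profile}
a_j^2\le\frac{L}{\eta n},\qquad nK(E_j)\le jL-\eta nE_j.
\end{equation}
The mean value theorem gives $a_j^2F'(z_j)=F(1)/m$ for some $z_j\in[E_{j-1},E_j]$. By convergence of Riemann sums,
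\[
\|a\|_1=\sqrt{\frac m{F(1)}}\sum_{j=1}^ma_j^2\sqrt{F'(z_j)}\sim\sqrt{\frac nL}\int_0^1\sqrt{F'}.
\]
So $q_0/q(n)$ converges to a number in $(1,1+\eps)$ if $\eta$ is small. By \eqref{eq:scales},
\begin{equation}\label{eq:q0}
q_0\asymp m/k=o(e^{-L}),\qquad nq_0^2\asymp\beta\ge\tfrac13\log k,\qquad \sqrt k\le m=o(n).
\end{equation}

\medskip\noindent\emph{Step 2. Splitting the likelihood ratio.}
For any vector $v$, let $\ell_v$ be the likelihood ratio of $X$ for covariance $I_k+\rho vv^\T$ against $I_k$. With $\hat\Sigma=XX^\T$,
\begin{equation}\label{eq:lr}
\log\ell_v=\frac{\rho\,v^\T\hat\Sigma v}{2(1+\rho\|v\|^2)}-\frac n2\log(1+\rho\|v\|^2).
\end{equation}
Then $Z=\E'[\ell_{u'}]$, where $\E'$ averages over an independent random permutation $u'$ of $a$. We compare $Z$ with $\ell_0:=\ell_{\sqrt{q_0}\bar v}$, the likelihood ratio of the sum of the sensors. Since $\bar v^\T\hat\Sigma\bar v\sim(1+\rho q_0)\chi_n^2$,
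\begin{equation}\label{eq:l0}
\log\ell_0=nK(q_0)+O_P(\sqrt\beta).
\end{equation}

Put $r=u^\T u'-q_0\ge-q_0$. Fix $\delta\in(0,1)$ and $C>0$, and let $r_1\in(0,1/(2\rho))$ be a constant to be chosen below. Write $Z=Z_1+Z_2+Z_3$, where the three terms collect the contributions of
\[
r<\delta q_0,\qquad \delta q_0\le r\le r_1,\qquad r>r_1.
\]
In Steps 3 and 4 we condition on $u$. The bounds do not depend on its value.

\medskip\noindent\emph{Step 3. Small and moderate overlaps.}
Let $\Sigma_0=I_k+\rho q_0\bar v\bar v^\T$. For $r\le r_1$ and large $k$ we have $\rho u^\T u'<1$, and hence
\[
\Sigma_u^{-1}+\Sigma_{u'}^{-1}-\Sigma_0^{-1}\succeq I_k-\frac{\rho}{1+\rho}(uu^\T+u'u'^\T)\succ0.
\]
Gaussian integration therefore gives
\[
\E_{0,u}[\ell_{u'}/\ell_0]=\det(I_k-D_uD_{u'})^{-n/2},\qquad D_u=\Sigma_0^{-1/2}\Sigma_u\Sigma_0^{-1/2}-I_k.
\]
Let $B_u$ be the matrix with columns $\bar v$ and $u-\sqrt{q_0}\bar v$, and put $\kappa=\rho^2q_0/(1+\rho q_0)$. Then
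\[
D_u=B_u\begin{pmatrix}0&\sqrt\kappa\\ \sqrt\kappa&\rho\end{pmatrix}B_u^\T,\qquad B_u^\T B_{u'}=\begin{pmatrix}1&0\\0&r\end{pmatrix}.
\]
If $G$ is the product of these two $2\times2$ matrices, the determinant equals
\[
\det(I_2-G)\det(I_2+G)=(1-\kappa r)^2-\rho^2r^2.
\]
For $-q_0\le r\le0$ this is at least one, because $\rho^2q_0\le2\kappa$. For $0\le r\le r_1$ it is at least $1-\rho^2(2q_0r+r^2)\ge1/2$. Thus
\begin{equation}\label{eq:second}
\E_{0,u}[\ell_{u'}/\ell_0]\le\exp\big\{\rho^2n\big(2q_0r^++(r^+)^2\big)\big\}\qquad(r\le r_1).
\end{equation}
In particular,
\begin{equation}\label{eq:Z1}
\E_{0,u}[Z_1/\ell_0]\le\exp(3\delta\rho^2nq_0^2).
\end{equation}

The entries of a random permutation are negatively associated \citep{JP}. Because $u_i\ge0$, the Chernoff bound for independent summands applies to $\sum_iu_iu_i'$. This sum has mean $q_0$, and its terms lie in $[0,L/(\eta n)]$. So, for $0\le x\le r_1$,
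\begin{align*}
\P'(r\ge x)&\le\exp\Big\{-\frac{\eta n}{L}\Big[(q_0+x)\log\Big(1+\frac x{q_0}\Big)-x\Big]\Big\}\\
&\le\exp\Big\{-\frac{\eta nx}{2L}\log\Big(1+\frac x{q_0}\Big)\Big\}\le e^{-\Theta nx^2},\qquad \Theta=\frac{\eta}{2r_1}.
\end{align*}
The second inequality uses $\log(1+y)\ge2y/(2+y)$. The third uses concavity and \eqref{eq:q0}, which give $\log(1+x/q_0)\ge(x/r_1)\log(1+r_1/q_0)\ge xL/r_1$ for large $k$.

For $r\ge\delta q_0$, the exponent in \eqref{eq:second} is at most $\theta nr^2$, where $\theta=3\rho^2/\delta$. If $\Theta\ge2\theta$, integration by parts gives
\begin{equation}\label{eq:Z2}
\E_{0,u}[Z_2/\ell_0]\le\E'[e^{\theta nr^2};\ \delta q_0\le r\le r_1]\le2e^{-(\Theta-\theta)\delta^2nq_0^2}\le k^{-2C}.
\end{equation}
By \eqref{eq:q0}, the last inequality holds if $r_1$ is a small enough constant. We fix such an $r_1$.

\medskip\noindent\emph{Step 4. Large overlaps.}
Let $S$ be the support of $u$, and let $X_S$ consist of the corresponding rows of $X$. Let $\mathcal E$ be the event that the $S\times S$ block of $\hat\Sigma/n-\Sigma_u$ has norm at most $8(1+\rho)\sqrt{m/n}=o(1)$. It depends only on $X_S$. By \eqref{eq:cov}, $\P_{0,u}(\mathcal E^c)\le k^{-C}$ for large $k$.

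The other rows are independent standard Gaussian vectors. Hence $\E_{0,u}[\ell_{u'}\mid X_S]=\ell_v$, where $v$ is $u'$ with its entries outside $S$ set to zero. Let $J$ be the number of nonzero entries of $v$. The Cauchy--Schwarz inequality gives $(u^\T v)^2\le E_J\|v\|^2$ and $u^\T u'\le E_J$. In particular, $r>r_1$ forces $E_J>r_1$. For such $u'$, on the event $\mathcal E$, \eqref{eq:lr} and \eqref{eq:profile} give
\begin{align*}
\log\ell_v&\le\frac n2\max_{y\ge0}\Big\{\frac{y(1+\rho E_J)}{1+y}-\log(1+y)\Big\}+o(n)\\
&=nK(E_J)+o(n)\le JL-\eta r_1n+o(n),
\end{align*}
uniformly in $u'$. Also $\P'(J=j)\le\binom mj(m/k)^j$, so \eqref{eq:q0} yields
\[
\E'[e^{JL}]\le(1+e^Lm/k)^m\le2^m=e^{o(n)}.
\]
Consequently
\begin{equation}\label{eq:Z3}
\E_{0,u}[Z_3;\mathcal E]\le e^{-\eta r_1n+o(n)}\le k^{-2C}.
\end{equation}

\medskip\noindent\emph{Step 5. Conclusion.}
Apply Markov's inequality to \eqref{eq:Z1}--\eqref{eq:Z3}. With probability tending to one,
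\[
Z\le\ell_0\exp(4\delta\rho^2nq_0^2)+1.
\]
For small $\delta$, this and \eqref{eq:l0} prove (a).

For (b), draw $u^*$ from the posterior law of $u$ given $X$, conditionally independently of $u$. Then
\[
\P\big(u^\T u^*\ge(1+\delta)q_0\big)=\E[(Z_2+Z_3)/Z].
\]
Since $Z$ is the density of $X$ relative to $\P_\infty$ and $\E_\infty[\ell_0]=1$, each of the events $\{Z\le k^{-C}\ell_0\}$ and $\{Z\le k^{-C}\}$ has probability at most $k^{-C}$. Together with \eqref{eq:Z2} and \eqref{eq:Z3}, this bounds the last display by $5k^{-C}$. Finally, the Cauchy--Schwarz inequality gives
\begin{align*}
\E[(\hat u^\T u)^{2p}]&=\E\big\langle\hat u^{\otimes2p},\E[u^{\otimes2p}\mid X]\big\rangle\le\big\{\E[(u^\T u^*)^{2p}]\big\}^{1/2}\\
&\le\big\{(1+\delta)^{2p}q_0^{2p}+5k^{-C}\big\}^{1/2}.
\end{align*}
As $q_0\ge1/k$, taking $C>2p$ and then letting $\delta\to0$ proves (b). \qed

\section{Proof of Theorem \ref{thm:main}}

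\noindent\emph{Lower bound.}
Fix $\omega\in(0,1)$, let $n=\lfloor\omega n_*\rfloor$, and choose $\eps>0$ with $(1+\eps)\omega<1$. Take the test $\psi$ of Lemma \ref{lem:lai} and the prior of Lemma \ref{lem:hard}. By part (a) and \eqref{eq:scales}, the power of $\psi$ averaged over the prior is
\[
\E_\infty[\psi Z]\le\frac n\gamma e^{(1+\eps)nK(q_0)}+o(1)\le e^{\{(1+\eps)^3\omega^3-1+o(1)\}\beta}+o(1)\to0.
\]
Hence $\EDD(T)\ge(\omega-o(1))n_*$. Now let $\omega\to1$.

\medskip\noindent\emph{ARL of the chart.}
The Chernoff bound gives $\P(n\Lambda(\chi_n^2/n)\ge x)\le e^{-x}$ for $x>0$. The unit sphere of $\mathbb R^j$ has a $1/L$-net with at most $(3L)^j$ points. On this net, any nonnegative quadratic form attains at least $1-2/L$ times its maximum \citep[Sections 4.2 and 4.4]{Ver}.

Let $\hat\Sigma$ be formed from $n$ observations of $\mathcal N(0,\Sigma)$, with $\Sigma\succ0$. Whiten each principal submatrix and take a union bound. Since $\binom kj(3L)^je^{-p_j}\le2^{-j}$, we obtain
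\begin{equation}\label{eq:scan}
\P\Big(n\Lambda\Big(\frac{(1-2/L)\,v^\T\hat\Sigma v}{n\,v^\T\Sigma v}\Big)\ge x+p_j\text{ for some $j$ and $j$-sparse }v\ne0\Big)\le e^{-x}.
\end{equation}
Under $\P_\infty$, each inspection therefore crosses the threshold with probability at most $\alpha=2|\mathcal W|e^{-b}=k^{2/3}/(2\gamma)$. It follows that
\[
\E_\infty[T_{\rm SS}]\ge k^{2/3}\sum_{i\ge0}(1-i\alpha)^+\ge\frac{k^{2/3}}{2\alpha}=\gamma.
\]

\medskip\noindent\emph{EDD of the chart.}
Since $|\mathcal W|=O(\log^2k)$, we have $b\sim\beta$. For any $n\asymp n_*$ and $j\le j_0:=nK(1)/L$, \eqref{eq:scales} gives
\begin{equation}\label{eq:pen}
p_j=j\log\frac{6ekL}{j_0}+j\log\frac{j_0}j\le j\{L+O(\log L)\}+j_0\le jL+o(n).
\end{equation}
Fix $\omega>1$, choose $n\in\mathcal W$ with $n\sim\omega n_*$, and choose $\eps\in(0,1)$ with $(1-\eps)^2\omega^3>1$. Consider a window of $n$ post-change observations, and apply Lemma \ref{lem:dich}.

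In case (i), necessarily $j\le j_0$. Let $v$ be the normalized restriction of $u$ to its $j$ largest entries. Then $v^\T\hat\Sigma v\sim(1+\rho E_u(j))\chi_n^2$. Since $\Lambda$ is $\frac12$-Lipschitz,
\begin{equation}\label{eq:fire}
n\Lambda\big((1-2/L)\,v^\T\hat\Sigma v/n\big)\ge jL+\eta n-o_P(n).
\end{equation}
By \eqref{eq:pen} and $b=o(n)$, the scan term exceeds $b$ with high probability.

In case (ii), put $q=(1-\eps)q(n)$. Since $q\sqrt n\to\infty$,
\[
\bar v^\T\hat\Sigma\bar v/n\ge(1+\rho q)\chi_n^2/n=1+\rho q(1+o_P(1)).
\]
The sum term is then at least $\{(1-\eps)^2\omega^3+o_P(1)\}\beta$, which exceeds $b$ with high probability.

Every block of $n+\lceil k^{2/3}\rceil$ post-change observations contains a full window that ends at an inspection time. Disjoint blocks are independent of one another and of $\mathcal F_\tau$. Thus
\[
\EDD(T_{\rm SS})\le(1+o(1))(n+\lceil k^{2/3}\rceil)=(\omega+o(1))n_*.
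\]
Letting $\omega\to1$ finishes the proof. \qed

\section{Proofs of Lemma \ref{lem:sc} and Theorem \ref{thm:sc}}

Write $Y_t=\hat u_{t+w}^\T x_t$ and $O_t=(\hat u_{t+w}^\T u)^2$. Let $\mathcal G_t$ be generated by $u$, all the auxiliary random numbers, and $x_t,x_{t+1},\ldots$. The estimate $\hat u_{t+w}$ is $\mathcal G_{t+1}$-measurable. After the change we therefore have
\[
Y_t=\sqrt{1+\rho O_t}\,g_t,
\]
where $g_t$ is standard normal, $\mathcal G_t$-measurable and independent of $\mathcal G_{t+1}$. In particular, the $g_t$ are independent. By the same argument, the $Y_t$ are independent standard normal variables under $\P_\infty$.

\medskip\noindent\emph{Proof of Lemma \ref{lem:sc}.}
Take
\[
d=\Big(1+\frac1{\rho q}\Big)\log(1+\rho q),\qquad b=\frac{2(1+\rho q)}{\rho q}H.
\]
After rescaling, the threshold is $H$ and the increments are
\[
\Delta_t=\frac{\rho q}{2(1+\rho q)}Y_t^2-\frac12\log(1+\rho q).
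\]
They satisfy $\E_\infty[e^{\Delta_t}]=1$ and $-\E_\infty[\Delta_t]\le\rho^2q^2/4$.

The ARL bound is classical \citep{Khan}. Let $U(x)=e^x-x-1\ge0$, and let $W_t$ be the positive part of the rescaled statistic. Then
\[
\E_\infty[U(W_t)\mid Y_1,\ldots,Y_{t-1}]\le U(W_{t-1})+\rho^2q^2/4.
\]
Optional stopping gives $\E_\infty[T_{\rm SC}]\ge4U(H)/(\rho q)^2$, which is at least $\gamma$ for large $H$.

After the change,
\[
\Delta_t\ge K(q)+\frac{\rho q}2(g_t^2-1)-\frac{\rho^2q^2}2g_t^2\,1\{O_t<q\}.
\]
The last term has mean $o(q^2)$, and $K(q)\asymp q^2$. Fix $\eps>0$ and let $N=\lceil(1+\eps)H/K(q)\rceil$. The sum of $N$ consecutive increments is at least $NK(q)-O_P(\sqrt H)-o_P(H)$. It exceeds $H$ with high probability, which forces an alarm whatever the past. This event involves $N+w$ consecutive observations. Repeating the argument on disjoint blocks gives $\EDD(T_{\rm SC})\le(1+o(1))(N+w)$. Now let $\eps\to0$. \qed

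\medskip\noindent\emph{Upper bound in Theorem \ref{thm:sc}.}
Let $w=\lceil2^{1/3}n_*\rceil$ and fix $\eps\in(0,1)$. Take $\eta$ from Lemma \ref{lem:dich} with $n=w$, and put $q=(1-\eps)q(w)$. Apply \eqref{eq:scan} with $\Sigma=\Sigma_u$ and $x=\beta$, together with \eqref{eq:pen}. With high probability, every pair $(j,v)$ examined by the scan estimator satisfies
\[
w\Lambda((1-2/L)R_v)\le jL+o(w),\qquad R_v=\frac{v^\T\hat\Sigma v}{w\{1+\rho(u^\T v)^2\}}.
\]
Since $jL\le wK(1)$, this implies $R_v\le2+\rho$ for large $k$. The Lipschitz property of $\Lambda$ then gives
\[
w\Lambda(v^\T\hat\Sigma v/w)-jL\le\tfrac12\rho(2+\rho)w(u^\T v)^2+o(w).
\]
So if the estimator returns a maximizer $v$, then $(u^\T v)^2$ exceeds a positive constant, and hence exceeds $q$. In case (i) of Lemma \ref{lem:dich}, it returns a maximizer with high probability by \eqref{eq:fire}. In case (ii), the other possible output $\bar v$ also has $(\bar v^\T u)^2\ge q$.

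Lemma \ref{lem:sc} now applies, with $H\sim\beta$ by \eqref{eq:scales}. It gives
\[
\EDD(T_{\rm SC})\le\big\{2^{1/3}+(1-\eps)^{-2}2^{-2/3}+o(1)\big\}n_*.
\]
The constant tends to $3/2^{2/3}$ as $\eps\to0$.

\medskip\noindent\emph{Lower bound in Theorem \ref{thm:sc}.}
Since $\EDD(T_{\rm SC})\ge w$, we may assume $w\le2n_*$. Fix $\eps\in(0,1)$ and put $n=w+\lceil\eps n_*\rceil$. Let $\P$ be the law under which $\tau=0$ and $u$ follows the prior of Lemma \ref{lem:hard} for this $n$. Set
\[
N=\lfloor(1-\eps)\beta/K(q_0)\rfloor\asymp n_*,\qquad \mathcal A=\{T_{\rm SC}\le w+N\}.
\]
The event $\mathcal A$ depends only on $Y_1,\ldots,Y_N$. Under $\P_\infty$ its shifts by multiples of $N$ are independent, and each forces an alarm. Therefore $\gamma\le w+N/\P_\infty(\mathcal A)$, and so $\P_\infty(\mathcal A)\le e^{-(1-o(1))\beta}$.

Let $\phi_s$ be the $\mathcal N(0,s)$ density, and define a law $\mathbb Q$ by
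\[
\frac{d\mathbb Q}{d\P}=\prod_{t=1}^N\frac{\phi_1(Y_t)}{\phi_{1+\rho O_t}(Y_t)}.
\]
The $t$th factor has conditional mean one given $\mathcal G_{t+1}$. Conditioning successively shows that $\mathbb Q$ is a probability measure under which $Y_1,\ldots,Y_N$ are independent standard normal variables. Hence $\mathbb Q(\mathcal A)=\P_\infty(\mathcal A)$. Moreover,
\[
\log\frac{d\P}{d\mathbb Q}=\sum_{t=1}^NK(O_t)+\frac\rho2\sum_{t=1}^NO_t(g_t^2-1).
\]

Lemma \ref{lem:hard}(b) applies to each $\hat u_{t+w}$, since it uses $w\le n$ observations. So every fixed moment of $y_t=O_t^2/q_0^2$ is at most $1+o(1)$, uniformly in $t$. The inequality $(y-1)^+\le\delta+y^p/(1+\delta)^{p-1}$, with $\delta$ small and $p$ large, then shows that $\E[(y_t-1)^+]\to0$ uniformly. Thus the first sum is at most
\[
\frac{\rho^2q_0^2}4\sum_{t=1}^Ny_t\le(1-\eps+o_P(1))\beta.
\]
The second sum has uncorrelated, centered terms, and its variance is $O(Nq_0^2)=O(\beta)$. It follows that
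\[
\P(\mathcal A)\le e^{(1-\eps/2)\beta}\,\mathbb Q(\mathcal A)+o(1)\to0.
\]
Using \eqref{eq:scales} and $q_0\le(1+\eps)q(n)$, we conclude that
\[
\frac{\EDD(T_{\rm SC})}{n_*}\ge\frac{w+N}{n_*}-o(1)\ge\frac{1-\eps}{(1+\eps)^2}\Big(\frac n{n_*}+\frac{n_*^2}{n^2}\Big)-\eps-o(1).
\]
The minimum of $x+x^{-2}$ over $x>0$ is $3/2^{2/3}$. Letting $\eps\to0$ finishes the proof. \qed

\section{Proof of Theorem \ref{thm:fast}}

The delay bound follows from the first assertion and Lemma \ref{lem:sc} with $q=c^2$, because then $H=O(\log\gamma)=o(k)$. We prove the first assertion in the notation of Section \ref{sec:screen}.

\medskip\noindent\emph{Step 1. Constants and a reduction.}
Choose $\eta>0$ such that $\kappa:=(1-6\eta)\sqrt{1+\eps/2}>1$. Put
\[
s_0=1+\lceil\log(4M)/\log\kappa\rceil,\qquad \pi_0=17s_0/M^2.
\]
Let $\Phi$ be the standard normal distribution function. Since $\pi_0\to0$ as $M\to\infty$ and $w-n\ge\eps k/(2e\rho^2)$, we can fix $M\ge8$ with
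\[
\Phi(M-1)\ge1-\eta,\qquad \pi_0\le\eta,\qquad 8(1+\rho)\sqrt{\pi_0k/(w-n)}\le\rho\eta/4.
\]
A small constant $\vartheta>0$ is chosen last. The constants in $O(\cdot)$ below may depend on $\rho,\eps,\eta,M$, but not on $\vartheta$, $u$ or $k$. Estimates of random quantities hold with high probability.

We always have $\hat u^\T u\ge(\bar v^\T u+|v^\T u|)/2$. This settles the case $\bar v^\T u\ge\vartheta$, so assume from now on that $\|u\|_1\le\vartheta\sqrt k$. We will show that
\begin{equation}\label{eq:goal}
|S|\le\pi_0k,\qquad \sum_{i\in S}u_i^2\ge\eta.
\end{equation}
This is enough. The last $w-n$ observations are independent of $S$. By \eqref{eq:cov}, their sample covariance on $S$ is within $\rho\eta/4$ of its mean in operator norm. Its leading eigenvector then satisfies $\rho(v^\T u)^2\ge\rho\eta-\rho\eta/2$. We can therefore take $c=\min\{\vartheta,\sqrt{\eta/2}\}/2$.

\medskip\noindent\emph{Step 2. Gaussian representation.}
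We use the conditioning method of \citet{Bolt}. Write $X=\sqrt\rho\,uz^\T+N$, where $z$ and $N$ have independent standard normal entries. Let $P_s$ and $Q_s$ be the projections onto the orthogonal complements of $v_1,\ldots,v_s$ and of $y_1,\ldots,y_s$, respectively.

Given $z$ and the $\xi_s$, each product $X^\T v_s$ or $Xy_s$ is a linear measurement of $N$, chosen as a function of the earlier measurements. By induction, the unmeasured part of $N$ is conditionally standard Gaussian on its subspace. That part is $P_{s-1}NQ_{s-1}$ just before $X^\T v_s$ is formed, and $P_sNQ_{s-1}$ just before $Xy_s$ is formed. Since $v_s=P_{s-1}v_s$ and $y_s=Q_{s-1}y_s$, we can enlarge the probability space and write
\begin{equation}\label{eq:rep}
y_s=\frac{Q_{s-1}(a_sz+g_s)}{\|Q_{s-1}(a_sz+g_s)\|},\qquad r_s=P_s(\sqrt\rho\,c_su+h_s).
\end{equation}
Here $a_s=\sqrt\rho\,u^\T v_s$ and $c_s=z^\T y_s$. The vectors $g_1,h_1,g_2,h_2,\ldots$ are standard Gaussian, and each is independent of $z$ and of everything that precedes it. In particular, the matrix $\Gamma=(h_1,\ldots,h_{s_0})$ has independent standard normal entries.

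\medskip\noindent\emph{Step 3. The form of the iterates.}
The entries of $f_s$ are bounded. The vector $\xi_s$ is independent of $v_1,\ldots,v_s$ and $\varphi(\zeta_s)$, and $v_1=\bar v$. Its distance from the span of these vectors is therefore $(1+o(1))\sqrt{k/12}$, and so $\|P_sf_{s+1}\|\ge\eta\sqrt k/4$. Induction on $s$ gives $\|v_s\|_\infty=O(k^{-1/2})$, and hence
\[
|a_s|=O(\|u\|_1/\sqrt k)=O(\vartheta).
\]

Suppose that $c_j=O(\vartheta\sqrt n)$ for $j<s$. Then $\|Q_{s-1}z\|^2=\|z\|^2-\sum_{j<s}c_j^2=n(1+O(\vartheta^2))$. Also $z^\T Q_{s-1}g_s=O(\sqrt n\log k)$ and $\|Q_{s-1}g_s\|^2=n(1+o(1))$. By \eqref{eq:rep},
\[
c_s=\sqrt n\,a_s(1+O(\vartheta^2))+O(\log k).
\]
This is again $O(\vartheta\sqrt n)$, so the formula holds for all $s\le s_0$.

The difference between $\sqrt\rho\,c_su+h_s$ and $r_s$ is $\sum_{j\le s}(c_sa_j+v_j^\T h_s)v_j$. Since $v_j^\T h_s=O(\log k)$, all its entries are $O(\vartheta^2)$. Let $\alpha_s\in\mathbb R^{s_0}$ be the unit vector $(\alpha_{sj})_j$ padded with zeros, and note that $\sum_j\alpha_{sj}v_j=f_s/\|f_s\|$. Uniformly in $i$, we obtain
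\begin{equation}\label{eq:iter}
\begin{aligned}
\zeta_{si}&=\mu_su_i+(\Gamma\alpha_s)_i+O(\vartheta^2),\\
\mu_s&:=\sqrt\rho\sum_{j\le s}\alpha_{sj}c_j=\rho\sqrt n\,\frac{u^\T f_s}{\|f_s\|}+O(\vartheta^2\|u\|_1+\log k).
\end{aligned}
\end{equation}
In addition, $|\mu_s|=O(\vartheta\sqrt k)$. Take $\vartheta$ small enough that the error in the first line is at most one.

\medskip\noindent\emph{Step 4. The size of $S$.}
By the chi-square tail bound and a union bound, every $n^{-1}\sum_jX_{ij}^2$ is within $\rho k^{-1/4}/4$ of $1+\rho u_i^2$. The second condition in the definition of $S$ thus selects at most $4k^{1/4}$ sensors. These include all of $\mathcal H=\{i:u_i^2\ge k^{-1/4}\}$.

Call sensor $i$ \emph{noisy} if the $i$th row of $\Gamma$ has norm at least $M/4$. Sensors are noisy independently, each with probability at most $16s_0/M^2$. If $i$ is not noisy and $\zeta_{si}\ge M/2$, then $\mu_su_i\ge1$. At most $\max_s\mu_s^2=O(\vartheta^2k)$ sensors satisfy this for some $s$. Hence $|S|\le\pi_0k$ for small $\vartheta$.

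If $\mathcal H$ has energy at least $\eta$, then \eqref{eq:goal} is proved. Assume that it has less. Then $1-\eta\le k^{-1/8}\|u\|_1$, so $\|u\|_1\ge k^{1/8}/2$. The term $\log k$ in \eqref{eq:iter} can now be absorbed into $\vartheta^2\|u\|_1$.

\medskip\noindent\emph{Step 5. Growth of the signal.}
Define the deterministic quantities
\[
m_s=\kappa^{s-1}\|u\|_1/2,\qquad \mathcal B_s=\{i:m_su_i>M\}.
\]
The energy outside $\mathcal B_s$ is at most $M\|u\|_1/m_s=2M\kappa^{1-s}$, which is at most $1/2$ for $s=s_0$. Since $3\eta<1/2$, there is a first $s_*\le s_0$ for which $\mathcal B_{s_*}$ has energy at least $3\eta$. We claim that $\mu_s\ge m_s$ for $s\le s_*$. For $s=1$ this follows from \eqref{eq:iter}, because $\rho\sqrt{n/k}>e^{-1/2}>1/2$ for large $k$.

For the induction we need a uniform law of large numbers. Let $\omega_i\ge0$ be deterministic weights with sum one and $\max_i\omega_i\to0$. Let $F_i$ be deterministic functions that are uniformly bounded and uniformly Lipschitz. Then, for a standard normal $g$,
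\begin{equation}\label{eq:lln}
\sup_{\|\alpha\|=1}\Big|\sum_i\omega_i\big\{F_i((\Gamma\alpha)_i)-\E[F_i(g)]\big\}\Big|\to0\quad\text{in probability}.
\end{equation}
Indeed, Chebyshev's inequality applies on any finite net of the sphere in $\mathbb R^{s_0}$, and the Lipschitz constant of the sum in $\alpha$ has bounded mean.

Let $s<s_*$ and suppose that $\mu_s\ge m_s$. The function $\varphi$ is bounded, increasing and Lipschitz, and $\E[\varphi(g)^2]\le1$. So \eqref{eq:iter} and \eqref{eq:lln}, with equal weights, give
\[
\|f_{s+1}\|\le\|\varphi(\Gamma\alpha_s)\|+O(|\mu_s|+\vartheta^2\sqrt k)+\eta\sqrt k\le(1+\eta+O(\vartheta))\sqrt k.
\]
For $0\le x\le M$,
\[
\E[\varphi(x+g)]\ge e^{x-1/2}\Phi(2M-x-1)\ge(1-\eta)\sqrt e\,x.
\]
Now use the nonnegativity of $u$ and $\xi_s$, the monotonicity of $\varphi$, and \eqref{eq:lln} with weights $u_i/\|u\|_1$. This gives
\begin{align*}
u^\T f_{s+1}&\ge\sum_iu_i\,\E[\varphi(m_su_i+g)]-O(\vartheta^2)\|u\|_1\\
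&\ge(1-\eta)\sqrt e\,m_s\sum_{i\notin\mathcal B_s}u_i^2-O(\vartheta^2)m_s\\
&\ge(1-4\eta-O(\vartheta^2))\sqrt e\,m_s.
\end{align*}
Since $e\rho^2n/k\to1+\eps/2$, substitution in \eqref{eq:iter} yields
\[
\mu_{s+1}\ge(1-5\eta-O(\vartheta))\sqrt{1+\eps/2}\;m_s\ge\kappa m_s=m_{s+1}
\]
for small $\vartheta$. This proves the claim.

\medskip\noindent\emph{Step 6. The energy of $S$.}
A sensor in $\mathcal B_{s_*}$ that is not noisy has $\zeta_{s_*i}\ge M-M/4-1\ge M/2$, so it belongs to $S$. The deterministic set $\mathcal B_{s_*}\setminus\mathcal H$ has energy at least $2\eta$. The energy of its noisy sensors has mean at most $16s_0/M^2$ and variance at most $k^{-1/4}$. With high probability, that energy is therefore at most $\pi_0\le\eta$. This proves \eqref{eq:goal}. \qed

\end{document}
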